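# Agnostic Learning using Local Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership query is $r$-local if it lies within Hamming distance $r$ of a random example. Awasthi, Feldman and Kanade introduced such queries and asked whether any interesting class can be learned with them when the labels are arbitrary. We show that for agnostic learning of decision trees, a radius independent of the dimension $n$ gives the full power of unrestricted queries.

(i) Decision trees of size $s$ are agnostically learnable under the uniform distribution in time $\mathrm{poly}(n,s,1/\epsilon)$ with radius $\mathrm{poly}(\log s,1/\epsilon)$.

(ii) Under any product distribution, every agnostic query algorithm for a class of depth-$d$ trees can be made $\mathrm{poly}(d/\epsilon)$-local with polynomial overhead.

(iii) For fixed $\epsilon$, radius $O(\log n)$ suffices to learn polynomial-size trees properly and agnostically in time $n^{O(\log\log n)}$.

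(iv) For small fixed $\epsilon$, the radius needed to agnostically learn $\log n$-juntas in polynomial time is $\Theta(\sqrt{\log n})$. The lower bound assumes that sparse parity with noise is hard.

## 1 Introduction

The agnostic version [KSS94] of Valiant's PAC model [Val84] makes no assumption about how examples are labeled. The learner is given a concept class $C$ and must find a hypothesis whose error is within $\epsilon$ of the best concept in $C$. For decision trees of size $s$ under the uniform distribution, the best known running time from random examples is $n^{O(\log(s/\epsilon))}$ (see [KKMS08]). A polynomial-time algorithm, even for a small constant $\epsilon$, would solve the sparse parity with noise problem.

**Membership Queries**: The problem becomes tractable when the learner may request the label of any point. Gopalan, Kalai and Klivans [GKK08] used such queries to learn decision trees agnostically in polynomial time. Their algorithm relies on the Fourier search of [GL89, KM93], which queries points obtained by resampling long runs of coordinates. Such points are far from every example.

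**Local Queries**: Human labelers answer artificial queries unreliably. Awasthi, Feldman and Kanade [AFK13] therefore proposed allowing only queries that change a few bits of a random example. They learned noiseless decision trees with radius $O(\log n)$, and also handled random classification noise.

Their result for agnostic learning is negative: queries of constant radius $r$ can be eliminated at the cost of dividing $\epsilon$ by about $n^r$. They asked whether any interesting class is agnostically learnable in the model. Their own algorithms do not extend to this setting, because the running time depends on the target having very little high-degree Fourier mass.

**Our Results**: We answer this question positively for decision trees.

**Theorem 1.1.** *Decision trees of size $s$ are agnostically learnable under the uniform distribution in time $\mathrm{poly}(n,s,1/\epsilon)$ using $O(\log^3(s/\epsilon)/\epsilon^6)$-local membership queries.*

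For polynomial-size trees and any $\epsilon\ge1/\mathrm{polylog}(n)$, each query thus changes only polylogarithmically many bits of an example. To our knowledge, no running time better than $n^{O(\log n)}$ was known at this radius. The theorem comes from a general reduction.

**Theorem 1.2.** *Let $C$ be any class of decision trees of depth at most $d$, and let $\mu$ be any product distribution. Suppose $C$ is agnostically learnable under $\mu$ to excess error $\epsilon^2/384$ in time $T$ using unrestricted membership queries. Then it is agnostically learnable to excess error $\epsilon$ in time $\mathrm{poly}(n,d,T,1/\epsilon)$ using $O(d^3/\epsilon^6)$-local queries.*

The reduction also covers disjoint DNF formulas, and functions that have both a small DNF and a small CNF (Corollary 3.4). At the radius $O(\log n)$ used in [AFK13], we obtain almost polynomial time and a proper hypothesis.

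**Theorem 1.3.** *For every fixed $\epsilon$, polynomial-size decision trees are properly and agnostically learnable under the uniform distribution in time $n^{O(\log\log n)}$ using $O(\log n)$-local queries.*

For juntas we determine the order of the radius.

**Theorem 1.4.** *For every fixed $\epsilon$, $\log n$-juntas are agnostically learnable under the uniform distribution in polynomial time using $O(\sqrt{\log n})$-local queries. If sparse parity with noise is hard, then radius $o(\sqrt{\log n})$ does not suffice, even for $\epsilon=1/200$.*

A $\log n$-junta is a tree of size at most $n$, so some power of $\log s$ is needed in Theorem 1.1. The same construction shows that some power of $1/\epsilon$ is needed.

**Techniques**: A local query cannot reveal the label of a distant point. However, overwriting $r$ bits of a random example gives a random example from *any* subcube of codimension $r$. If we replace the target by its averages over the leaves of a shallow tree, we can therefore evaluate the new function everywhere. Two difficulties remain.

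The first is to find, with local queries, a tree that preserves the correlation of the target with every depth-$d$ tree. We greedily choose a small set $J$ of variables such that, once $J$ is averaged out, no variable is influential. By the inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05], any shallow tree with noticeable covariance with the target must often read a variable of $J$. We split on all of $J$ and repeat. Successive sets are disjoint, so a path of length $d$ meets at most $d$ of them.

The second is that a hypothesis which fits the averaged function need not fit the true labels. Nor can we output the averaged function, since evaluating it takes new queries. We instead use averaging as one step of gradient descent, where it acts as an approximate contraction towards every concept.

For the smaller radii, we replace averaging over $J$ by a polynomial filter. The lower bound uses a random labeling in which each small ball depends on only one noisy parity example.

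**Related work**: The closest work is the reconstruction algorithm of Blanc, Lange and Tan [BLT22]. It uses the inequality of [OSSS05] to give query access to a lazily built tree of depth $O(\log^3 s/\epsilon^3)$ with error $O(\mathrm{opt})+\epsilon$. We take this outline from them. Their splitting rule resamples about $\epsilon n/\log s$ coordinates, so we need a different rule and a different measure of progress.

Gradient descent with projections is the method of [GKK08]. Projecting by means of approximate linear optimization is due to Kakade, Kalai and Ligett [KKL09]. Gheorghiu [Ghe27] recently learned DNF formulas agnostically with unrestricted queries, also by iterating a reconstruction that preserves correlations.

Theorem 1.3 adapts the pruning argument and dynamic program of Blanc, Lange, Qiao and Tan [BLQT21], who obtain the same running time with unrestricted queries. Branching on influential variables appears in tolerant junta testing [ITW21], as do polynomial estimators of radius about $\sqrt k$ [NP24]. Arpe and Mossel [AM08] learn juntas agnostically from random walks. Lower bounds for distribution-free learning with local queries appear in [BDS20]. Our lower bound uses the Poisson form of correlated sampling (see [LE18]).

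**Organization**: Section 2 gives definitions. Section 3 presents the reduction and derives Theorems 1.1 and 1.2. Section 4 presents the algorithms of smaller radius, and Section 5 the lower bound. Section 6 lists open questions. The appendices contain the remaining proofs.

## 2 Notation and Preliminaries

**Notation**: Let $X=\{-1,1\}^n$ and let $\mu$ be a product distribution on $X$. Write $\langle\phi,\psi\rangle=\mathbb E_\mu[\phi\psi]$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. For $J\subseteq[n]$, the function $E_J\phi$ is obtained by averaging $\phi$ over the coordinates in $J$. The operator $E_J$ is an orthogonal projection. The influence of variable $i$ is
$$\mathrm{Inf}_i(\phi)=\|\phi-E_{\{i\}}\phi\|^2 .$$

A restriction $\pi$ assigns values to $|\pi|$ variables, and $\phi_\pi(x)$ is the value of $\phi$ after these values are written into $x$. Trees have leaves labeled $\pm1$ and read no variable twice on a path. The size of a tree is its number of leaves. Under the uniform distribution, $\hat\phi(S)=\langle\phi,\chi_S\rangle$, where $\chi_S(x)=\prod_{i\in S}x_i$.

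**Agnostic Learning with Local Queries**: A target is any function $g:X\to[-1,1]$. A label for $x$ is an independent $\pm1$ variable with mean $g(x)$. An example is a point $x\sim\mu$ with a label, and a membership query at $x$ returns a label for $x$. A Boolean hypothesis $h$ has error $\mathrm{err}(h)=(1-\langle h,g\rangle)/2$. Our algorithms handle all targets, and our lower bound uses only Boolean ones.

**Definition 2.1.** An algorithm *agnostically learns* $C$ to excess error $\epsilon$ if, for every target, with probability at least $1-\delta$ it outputs a circuit $h$ with $\mathrm{err}(h)\le\min_{f\in C}\mathrm{err}(f)+\epsilon$. Its queries are *$r$-local* if each lies within Hamming distance $r$ of an example it has already drawn.

The circuit makes no queries. Running times omit factors polynomial in $\log(1/\delta)$. Every estimate below is an empirical mean of bounded independent variables, so its accuracy follows from Hoeffding's inequality.

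**Correlators**: The reduction needs only the following from a query algorithm.

**Definition 2.2.** A *$(B,\kappa)$-correlator* for $C$ may sample from $\mu$ and evaluate a function $u:X\to[-1,1]$ at any point, at unit cost. With probability at least $1-\delta$ it outputs a circuit $q:X\to[-B,B]$ such that
$$\langle q,u\rangle\ge\max_{f\in C}\langle f,u\rangle-\kappa .$$

An agnostic query learner with excess error $\kappa/2$ is a $(1,\kappa)$-correlator. We use two known facts. The second is proved in Appendix A for completeness.

**Fact 2.3** ([GL89, KM93]). *A tree $f$ of size $s$ has $\sum_S|\hat f(S)|\le s$. Given evaluations of $u:X\to[-1,1]$, a list containing every $S$ with $|\hat u(S)|\ge\theta$ can be found in time $\mathrm{poly}(n,1/\theta)$.*

**Fact 2.4** ([OSSS05]). *If $f$ is a tree of depth at most $d$ and $\phi:X\to\mathbb R$, then $|\mathrm{Cov}(f,\phi)|\le d\max_i\sqrt{2\,\mathrm{Inf}_i(\phi)}$.*

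## 3 Learning Decision Trees under Product Distributions

Our main result is the following. The reduction itself does not need to know $\mu$.

**Theorem 3.1.** *Let $C$ be a class of trees of depth at most $d$, and let $B\ge1$. Suppose $C$ has a $(B,\epsilon^2/(192B))$-correlator under $\mu$ with running time $T$. Then $C$ is agnostically learnable to excess error $\epsilon$ in time $\mathrm{poly}(n,d,B,T,1/\epsilon)$ using $O(d^3/\epsilon^6)$-local queries.*

Theorem 1.2 is the case $B=1$. We describe the two components of the algorithm here and give the details in Appendix A.

**Simulation**: Call $J$ a *$\tau$-cover* of $\phi$ if $\mathrm{Inf}_i(E_J\phi)\le\tau$ for all $i$. A cover of size $O(1/\tau)$ can be found greedily. The simulator builds a tree of covers, but only along the paths it is asked about. Results computed at a node are stored and reused.

> **Algorithm 1: Simulating Membership Queries**
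>
> **inputs**: $d$, $\gamma$, a point $x$, local access to $\phi$
>
> 1. **let** $\tau=\gamma^2/(18d^2)$, $H=\lceil6d/\gamma\rceil$, and $\pi$ be the empty restriction
> 2. **for** $t=0,\dots,H-1$
>    - (a) **let** $a_t\in[-1,1]$ be an estimate of $\mathbb E[\phi_\pi]$ within $\gamma/3$
>    - (b) find a $\tau$-cover $J$ of $\phi_\pi$ among the variables not fixed by $\pi$
>    - (c) extend $\pi$ by the values of $x$ on $J$
>
> **output**: $\tilde\phi(x)=\frac1H\sum_t a_t$

**Lemma 3.2.** *Let $\phi:X\to[-1,1]$ and $\gamma\in(0,1)$. Suppose each query at $x$ yields an independent value in $[-1,1]$ with mean $\phi(x)$. Algorithm 1 evaluates a single random function $\tilde\phi:X\to[-1,1]$ at arbitrary points. Each evaluation takes time $\mathrm{poly}(n,d,1/\gamma)$ and uses $O(d^3/\gamma^3)$-local queries. With probability at least $1-\delta$:*

1. *$|\langle f,\phi-\tilde\phi\rangle|\le\gamma$ for every tree $f$ of depth at most $d$;*
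2. *$\|\tilde\phi\|^2\le\|\phi\|^2+\gamma$.*

**Projection**: The second component turns a function that we can only evaluate into an explicit circuit. It barely increases the distance to any concept.

**Lemma 3.3.** *Suppose $C$ has a $(B,\gamma/(3B))$-correlator with running time $T$. Given evaluations of $y:X\to[-2,2]$, one can find in time $\mathrm{poly}(n,B,T,1/\gamma)$ a circuit $h:X\to[-1,1]$ such that, with probability at least $1-\delta$,*
$$\|h-f\|^2\le\|y-f\|^2+8\gamma\qquad\text{for all }f\in C.$$

The learner alternates the two components.

> **Algorithm 2: Agnostic Learning**
>
> **inputs**: $d$, $\epsilon$, a correlator, examples and local queries for $g$
>
> 1. **let** $\eta=\epsilon/2$, $\gamma=\eta^2/16$, $N=\lceil1/\eta^2\rceil$, $h_0=0$
> 2. **for** $t=0,\dots,N-1$
>    - (a) start a fresh simulator $\tilde\phi$ for $\phi=(h_t+\eta g)/2$
>    - (b) **let** $h_{t+1}$ be the circuit given by Lemma 3.3 for $y=2\tilde\phi$
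> 3. **let** $\bar h=\frac1N\sum_{t<N}h_t$
>
> **output**: $\mathrm{sign}(\bar h-\theta)$ for the empirically best $\theta$ in a grid

*Proof of Theorem 1.1.* Truncating a tree of size $s$ at depth $d=\lceil\log(2s/\epsilon)\rceil$ changes it on at most an $\epsilon/2$ fraction of inputs. It therefore suffices to learn trees of size $s$ and depth $d$ to excess error $\epsilon/2$.

Given $u$, take the list from Fact 2.3, add $\emptyset$, and estimate each listed coefficient within $\theta$. Let $S$ have the largest estimate in absolute value, and let $\sigma$ be the sign of that estimate. Then $\sigma\hat u(S)\ge\max_R|\hat u(R)|-2\theta$. For $q=s\sigma\chi_S$ and every tree $f$ of size at most $s$,
$$\langle q,u\rangle\ge s\max_R|\hat u(R)|-2s\theta\ge\langle f,u\rangle-2s\theta .$$
This is an $(s,2s\theta)$-correlator with running time $\mathrm{poly}(n,s,1/\theta)$. Apply Theorem 3.1 with $\theta=\Theta(\epsilon^2/s^2)$. ∎

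A DNF formula is *disjoint* if no input satisfies two of its terms.

**Corollary 3.4.** *Let $\epsilon\ge1/\mathrm{polylog}(n)$. Under the uniform distribution, the following classes are agnostically learnable in polynomial time using $\mathrm{polylog}(n)$-local queries: polynomial-size disjoint DNF formulas, and functions with both a polynomial-size DNF and a polynomial-size CNF.*

## 4 Learning with Logarithmic Radius under the Uniform Distribution

**Theorem 4.1.** *Under the uniform distribution, the following classes are properly and agnostically learnable.*

1. *Trees of size $s$, with radius $O(d/\epsilon)$ and time $\mathrm{poly}(n)\,2^{O(d\log d+d/\epsilon)}$, where $d=\lceil\log(2s/\epsilon)\rceil$.*
2. *$k$-juntas, with radius $O(\sqrt k/\epsilon)$ and time $\mathrm{poly}(n)\,2^{O(k\log(2/\epsilon)+\sqrt k/\epsilon)}$.*

This gives Theorem 1.3 and the upper bound in Theorem 1.4.

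**Filtered Influence Test**: Averaging over a $\tau$-cover takes radius about $1/\tau$. The following test has a similar effect with radius about $1/\sqrt\tau$.

**Lemma 4.2.** *Let $\phi:X\to[-1,1]$, let $a\ge1$ be an integer, and let $\tau\in(0,1)$. Put $m=\lceil\sqrt{42/\tau}\rceil$ and $M=am^2$. There are numbers $W_i(J)$, defined for $|J|<M$ and $i\notin J$, with these properties.*

1. *$W_i(J)\ge\sum_{S\ni i,\ |S\cap J|\le a}\hat\phi(S)^2$.*
2. *If $J$ is grown from $\emptyset$ by repeatedly adding some $i$ with $W_i(J)>\tau/2$, then $|J|$ never reaches $M$.*
3. *$W_i(J)$ can be estimated within $\tau/4$ in time $\mathrm{poly}(n,a,2^m)$ using $2m$-local queries for $\phi$.*

Say that $i$ *passes* if its estimate exceeds $3\tau/4$. A variable that passes has $W_i(J)>\tau/2$, and one that fails has $W_i(J)\le\tau$.

For trees, the test gives a short list of candidate variables at each node, and dynamic programming finds the best tree that uses these lists. For juntas, we branch on whether each passing variable is relevant. The proofs are in Appendix B.

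## 5 Lower Bound on the Query Radius

In the *$m$-sparse parity with noise* problem we receive independent pairs $(z,\ell)$ with $z$ uniform in $\{-1,1\}^L$. In the planted case, there is an unknown set $S$ of size $m$, and $\ell$ is $\chi_S(z)$ negated independently with probability $1/4$. In the null case, $\ell$ is an independent uniform sign. The task is to identify the case with probability at least $2/3$. Known algorithms take time $L^{\Omega(m)}$ (see [Val15]).

**Assumption 5.1.** *For every $c$ there is an $m$ for which this problem cannot be solved in time $O(L^c)$.*

**Theorem 5.2.** *Under Assumption 5.1, neither of the following exists for the uniform distribution.*

1. *A polynomial-time agnostic learner for $\log n$-juntas with excess error $1/200$ and radius $o(\sqrt{\log n})$.*
2. *A $\mathrm{poly}(n,2^k,1/\epsilon)$-time agnostic learner for $k$-juntas whose radius $r(k,\epsilon)$ is $\epsilon^{-o(1)}$ as $\epsilon\to0$ for each fixed $k$.*

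The reduction encodes each bit of $z$ by a block of variables and decodes a block by a noisy majority vote. The votes at different inputs are coupled, so that a constant fraction of inputs decode and all decoded inputs in a ball of radius $r$ give the same $z$. One noisy parity example then answers every query in the ball. When blocks are much longer than $r^2$, the noisy vote almost always agrees with the true majority, so a junta correlates with the labels. The proof is in Appendix C.

## 6 Conclusions and Future Work

Agnostic learning of decision trees does not require queries far from the data. A radius polynomial in $\log s$ and $1/\epsilon$ suffices, and under Assumption 5.1 polynomial dependence on each is necessary.

Several questions remain. (i) For fixed $\epsilon$, can polynomial-size trees be learned agnostically in polynomial time with radius $O(\log n)$? Our bounds leave the range from $\sqrt{\log n}$ to $\log^3n$. (ii) Can general DNF formulas be learned agnostically with polylogarithmic radius? They need not be close to shallow trees, so our simulation does not apply. (iii) The question of [AFK13] on learning noiseless DNF in polynomial time with radius $O(\log n)$ is not settled here.

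## A Learning Decision Trees under Product Distributions

*Proof of Fact 2.4.* Draw $x,z\sim\mu$ independently, and let $i_1,\dots,i_e$ be the variables that $f$ reads on $x$. Let $x^t$ agree with $z$ on $i_1,\dots,i_t$ and with $x$ elsewhere. Given the leaf reached by $x$, the point $x^e$ has distribution $\mu$. Hence
$$\mathrm{Cov}(f,\phi)=\mathbb E\big[f(x)(\phi(x^0)-\phi(x^e))\big].$$
Condition on the first $t-1$ values read, and suppose $e\ge t$. Then $i_t$ is determined, $x^{t-1}$ has distribution $\mu$, and $x^t$ is obtained from it by resampling coordinate $i_t$. By Cauchy–Schwarz, the conditional mean of $|\phi(x^{t-1})-\phi(x^t)|$ is at most $\sqrt{2\,\mathrm{Inf}_{i_t}(\phi)}$. Sum over $t\le d$. ∎

**Lemma A.1.** *Let $\phi$ be as in Lemma 3.2 and put $M=\lceil2/\tau\rceil$. For any restriction $\pi$, a $\tau$-cover of $\phi_\pi$ consisting of at most $M$ unfixed variables can be found, with probability at least $1-\delta$, in time $\mathrm{poly}(n,1/\tau)$ using $(|\pi|+M)$-local queries.*

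*Proof.* Draw examples $x,z$. Let $x'$ be $x$ overwritten by $\pi$, and let $x''$ be $x'$ with its coordinates in $J$ taken from $z$. The product of the values returned at $x'$ and $x''$ has mean
$$\langle\phi_\pi,E_J\phi_\pi\rangle=\|E_J\phi_\pi\|^2 .$$
Both points lie within distance $|\pi|+|J|$ of $x$. We can therefore estimate, within $\tau/4$,
$$\mathrm{Inf}_i(E_J\phi_\pi)=\|E_J\phi_\pi\|^2-\|E_{J\cup\{i\}}\phi_\pi\|^2 .$$

Start with $J=\emptyset$. While $|J|<M$ and some unfixed $i\notin J$ has estimate above $3\tau/4$, add it to $J$. If the estimates are accurate, each addition lowers $\|E_J\phi_\pi\|^2\in[0,1]$ by more than $\tau/2$. The process thus ends with $|J|<M$, and all tested variables then have influence at most $\tau$. The other variables have influence zero. ∎

**Lemma A.2.** *If $J$ is a $\tau$-cover of $\phi:X\to[-1,1]$ and $f$ has depth at most $d$, then*
$$|\mathrm{Cov}(f,\phi)|\le d\sqrt{2\tau}+2\Pr_x[f\text{ reads a variable of }J\text{ on }x].$$

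*Proof.* Since $E_J$ is self-adjoint and preserves means,
$$\mathrm{Cov}(f,\phi)=\mathrm{Cov}(f,E_J\phi)+\langle f-E_Jf,\phi\rangle .$$
Fact 2.4 bounds the first term. The function $f-E_Jf$ is bounded by $2$ in absolute value and vanishes at every $x$ whose path avoids $J$. ∎

*Proof of Lemma 3.2.* First imagine building all $H$ levels of the tree in advance. Each node holds a restriction $\pi$, an estimate of $\mathbb E[\phi_\pi]$, and a set $J$ from Lemma A.1. Its children extend $\pi$ by the assignments to $J$. If $J=\emptyset$, it has one child.

Each node uses its own independent examples and labels. Building nodes only when they are first visited therefore gives the same distribution of answers.

There are at most $H2^{HM}$ nodes. Give each a failure probability of $\delta/(H2^{HM})$, which costs only a polynomial factor in time. With probability at least $1-\delta$, all nodes are then correct. An evaluation visits $H$ nodes, and every query has radius at most $HM=O(d^3/\gamma^3)$.

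Let $\pi_t(x)$ and $J_t(x)$ be the restriction and cover at the level-$t$ node reached by $x$. Put
$$\phi_t(x)=\mathbb E[\phi_{\pi_t(x)}],\qquad \phi^\circ=\frac1H\sum_{t<H}\phi_t .$$
A point reaches a node exactly when it agrees with that node's restriction. Since $\mu$ is a product distribution, $\phi_t$ is the conditional expectation of $\phi$ given the level-$t$ node. Thus $\|\phi^\circ\|\le\|\phi\|$, and
$$\langle f,\phi-\phi_t\rangle=\mathbb E_x\big[\mathrm{Cov}(f_{\pi_t(x)},\phi_{\pi_t(x)})\big].$$
Applying Lemma A.2 at each node gives
$$|\langle f,\phi-\phi_t\rangle|\le d\sqrt{2\tau}+2\Pr_x[f\text{ reads a variable of }J_t(x)\text{ on }x].$$

For each $x$, the sets $J_0(x),\dots,J_{H-1}(x)$ are disjoint, and $f$ reads at most $d$ variables on $x$. The probabilities above therefore sum to at most $d$ over $t$. Hence
$$|\langle f,\phi-\phi^\circ\rangle|\le d\sqrt{2\tau}+2d/H\le2\gamma/3 .$$
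Finally, $|\tilde\phi-\phi^\circ|\le\gamma/3$ pointwise, and both functions take values in $[-1,1]$. Both claims follow. ∎

*Proof of Lemma 3.3.* We maintain a circuit $p$ with values in $[-B,B]$, starting from $p=0$. Run the correlator on $(y-p)/(3B)$, which takes values in $[-1,1]$. It returns $q$ with
$$\langle q,y-p\rangle\ge\langle f,y-p\rangle-\gamma\qquad\text{for all }f\in C.$$
Estimate $G=\langle q-p,y-p\rangle$ within $\gamma$.

If the estimate exceeds $2\gamma$, then $G>\gamma$. Replace $p$ by $p+\lambda(q-p)$, where $\lambda=\gamma/(4B^2)$, and repeat. This lowers $\|y-p\|^2$ by at least
$$2\lambda\gamma-4\lambda^2B^2=\gamma^2/(4B^2).$$
Initially $\|y-p\|^2\le4$, so there are at most $16B^2/\gamma^2$ updates.

Otherwise stop. Now $G\le3\gamma$, so $\langle f-p,y-p\rangle\le4\gamma$ for all $f\in C$. Therefore
$$\|y-f\|^2=\|y-p\|^2+\|p-f\|^2-2\langle f-p,y-p\rangle\ge\|p-f\|^2-8\gamma .$$
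Output $p$ clipped to $[-1,1]$. Clipping does not increase the distance to $f$. A union bound covers all calls and estimates. ∎

*Proof of Theorem 3.1.* Here $\gamma=\epsilon^2/64$, so the correlator has the accuracy required by Lemma 3.3. A label $\ell$ at $x$ gives the unbiased value $(h_t(x)+\eta\ell)/2\in[-1,1]$ required by Lemma 3.2. By a union bound, assume that all calls succeed.

Fix $f\in C$. The two conclusions of Lemma 3.2 give
$$\|2\tilde\phi-f\|^2=4\|\tilde\phi\|^2-4\langle f,\tilde\phi\rangle+1\le\|h_t+\eta g-f\|^2+8\gamma .$$
Combining this with Lemma 3.3 and $16\gamma=\eta^2$,
$$\|h_{t+1}-f\|^2\le\|h_t-f\|^2-2\eta\langle f-h_t,g\rangle+2\eta^2 .$$
Summing over $t<N$ and using $\|h_0-f\|^2=1$,
$$\langle f-\bar h,g\rangle\le\frac1{2\eta N}+\eta\le\frac{3\epsilon}4 .$$

Divide $[-1,1]$ into $\lceil4/\epsilon\rceil$ equal intervals, and let $\theta$ range over their midpoints. The average of $\mathrm{sign}(\bar h-\theta)$ over these values is within $\epsilon/4$ of $\bar h$ pointwise. Some threshold therefore has correlation at least $\langle f,g\rangle-\epsilon$ with $g$. Estimate each correlation within $\epsilon/2$ and choose the best. The output has correlation at least $\langle f,g\rangle-2\epsilon$, so its excess error is at most $\epsilon$.

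Only the simulators query the target, so the radius is $O(d^3/\gamma^3)=O(d^3/\epsilon^6)$. Each $h_{t+1}$ is a clipped combination of $O(B^2/\gamma^2)$ circuits output by the correlator. It calls neither $h_t$ nor the simulator, so circuit sizes do not compound across rounds. The total running time is polynomial. ∎

*Proof of Corollary 3.4.* Consider a disjoint DNF with $s$ terms. Drop the terms wider than $w=\lceil\log(2s/\epsilon)\rceil$, at a cost of at most $\epsilon/2$. Repeatedly read all variables of a term not yet falsified, until a term is satisfied or none remains. Any two terms conflict, so each round reads a new variable of every other surviving term. This gives a tree of depth at most $w^2$. Its Fourier coefficients have absolute sum at most $2s+1$, so the proof of Theorem 1.1 applies.

Next suppose that $f$ and its negation both have DNF formulas with $s$ terms. Let $\kappa=(\epsilon/2)^2/192$ and $\zeta=\kappa/4$. Drop from both formulas the terms wider than $w=\lceil\log(2s/\zeta)\rceil$. While both have a term not yet falsified, read all variables of such a term in the first. Every term of the first conflicts with every term of the second, so this ends within $w$ rounds. Output $1$ exactly when all terms of the second are falsified. This tree has depth at most $w^2$ and differs from $f$ with probability at most $\zeta$.

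An agnostic DNF learner with excess error $\kappa/4$ is thus a $(1,\kappa)$-correlator for these trees. By [Ghe27, Theorem 1.1], polynomial-size DNF formulas are agnostically learnable with unrestricted queries, in the label model of Section 2, in polynomial time at inverse-polylogarithmic excess error. Apply Theorem 3.1 with $\epsilon/2$. ∎

## B Learning with Logarithmic Radius under the Uniform Distribution

*Proof of Lemma 4.2.* We use the classical Jackson kernel. Define
$$F(\cos\theta)=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^2=\sum_{|l|<m}\frac{m-|l|}{m^2}\cos(l\theta).$$
Thus $F$ is a convex combination of Chebyshev polynomials of degree below $m$. By their recurrence, the coefficients of each have absolute sum at most $3^m$. Hence $7F(t)^2=\sum_{l\le2m-2}c_lt^l$ with $\sum_l|c_l|\le7\cdot9^m$.

For $0\le j\le M$, put $p(j)=7F(1-2j/M)^2$. The corresponding angle $\theta\in[0,\pi]$ satisfies $\sin^2(\theta/2)=j/M$. Therefore $0\le p(j)\le7\min(1,a^2/j^2)$, and
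$$\sum_{j=0}^Mp(j)\le7(2a+1)\le21a .$$
If $j\le a$, then $\sin(\theta/2)\le1/m$, so $m\theta/2\le\pi/2$. It follows that $\sin(m\theta/2)\ge(2/\pi)\,m\sin(\theta/2)$, and so $p(j)\ge7(2/\pi)^4>1$.

Define
$$W_i(J)=\sum_{S\ni i}\hat\phi(S)^2\,p(|S\cap J|).$$
Property 1 is immediate. For property 2, consider
$$\Psi(J)=\sum_S\hat\phi(S)^2\sum_{j=|S\cap J|}^{M}p(j)\in[0,21a].$$
Adding $i$ to $J$ lowers $\Psi$ by exactly $W_i(J)$. After $M$ additions it would have dropped by more than $M\tau/2\ge21a$, which is impossible.

For property 3, place the elements of $J$ in distinct slots among $M$ slots. One step of a walk chooses a uniform slot and flips its variable, if it has one. Let $x'$ be the result of $l$ steps from an example $x$, and let $x''$ be $x'$ with bit $i$ flipped. Then
$$A_l:=\tfrac12\mathbb E\big[\phi(x)(\phi(x')-\phi(x''))\big]=\sum_{S\ni i}\hat\phi(S)^2\left(1-\frac{2|S\cap J|}{M}\right)^l .$$
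Hence $W_i(J)=\sum_lc_lA_l$. Estimate each $A_l$ within $\tau/(28\cdot9^m)$. The queries have radius at most $l+1<2m$. ∎

*Proof of Theorem 4.1, part 1.* Take $a=d$ and $\tau=(\epsilon/(2d))^2$, so that $m=O(d/\epsilon)$ and $M=O(d^3/\epsilon^2)$. For a restriction $\pi$, apply the test to $g_\pi$. Add passing unfixed variables to $J$ until none remains, and call the result $V(\pi)$. By Lemma 4.2, $|V(\pi)|<M$, and every unfixed $i\notin V(\pi)$ satisfies
$$\sum_{S\ni i,\ |S|\le d}\widehat{g_\pi}(S)^2\le\tau. \tag{1}$$

Call a tree *admissible at $\pi$* if it is a leaf, or if its root lies in $V(\pi)$ and its subtrees are admissible at the two extensions of $\pi$. We claim that every tree $f$ of depth at most $e\le d-|\pi|$ on the unfixed variables can be replaced by an admissible tree $f'$, of no greater size or depth, with
$$\langle f',g_\pi\rangle\ge\langle f,g_\pi\rangle-e\sqrt\tau .$$

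We use induction on $e$; the claim is clear for a leaf. Let $f$ have root $i$ and subtrees $f_+,f_-$. If $i\in V(\pi)$, keep the root and apply induction at the two extensions. Otherwise write
$$f=\frac{f_++f_-}2+x_i\,\frac{f_+-f_-}2 .$$
The second summand has norm at most $1$ and degree at most $d$, and all its monomials contain $i$. By (1), its inner product with $g_\pi$ is at most $\sqrt\tau$. One of $f_+,f_-$ therefore has inner product at least $\langle f,g_\pi\rangle-\sqrt\tau$. Apply induction to that subtree at $\pi$. This proves the claim.

The algorithm enumerates the $O((2M)^d)$ restrictions reachable along admissible paths of length at most $d$. It estimates each $\mathbb E[g_\pi]$ within $\epsilon/4$, which estimates the correlation of every admissible tree within $\epsilon/4$. Dynamic programming over pairs (restriction, size bound) finds the tree of size at most $s$ with the largest estimate.

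Truncation at depth $d$ loses at most $\epsilon$ in correlation. The claim loses at most $\epsilon/2$, and estimation loses at most $\epsilon/2$. The excess error is thus at most $\epsilon$. The radius is at most $d+2m$, and the running time is as stated. ∎

*Proof of Theorem 4.1, part 2.* Take $a=1$ and $\tau=\epsilon^2/k$, and apply the test to $g$. Start from $K=J=\emptyset$. If $|K|=k$, or no $i\notin K\cup J$ passes, record $K$. Otherwise choose a passing $i$ and explore two branches, adding $i$ to $K$ in one and to $J$ in the other.

By Lemma 4.2, $|J|<M=O(k/\epsilon^2)$ on every branch. At most $\binom{k+M}{k}=2^{O(k\log(2/\epsilon))}$ sets are therefore recorded.

Let $K^*$ be a set of $k$ variables supporting an optimal junta. Follow the branch that adds $i$ to $K$ exactly when $i\in K^*$. It ends with $K\subseteq K^*$, with $J\cap K^*=\emptyset$, and with $W_i(J)\le\tau$ for all $i\in K^*\setminus K$. Write $g^K=\sum_{S\subseteq K}\hat g(S)\chi_S$. By property 1,
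$$\|g^{K^*}-g^K\|^2\le\sum_{i\in K^*\setminus K}W_i(J)\le\epsilon^2 .$$
The best junta on $K$ has correlation $\mathbb E|g^K|\ge\mathbb E|g^{K^*}|-\epsilon$, and $\mathbb E|g^{K^*}|$ is the optimal correlation.

Finally, minimize empirical error over all juntas on recorded sets, by majority vote in each cell. A sample of size $\mathrm{poly}(2^k,1/\epsilon)$ estimates all their correlations within $\epsilon/2$. The total loss in correlation is at most $2\epsilon$. ∎

## C Lower Bound on the Query Radius

**Lemma C.1.** *Fix an integer $m$ and a constant $\beta>0$. Let $b=b(n)$ and $r=r(n)$ be positive integers with $mb\le\log n$ and $r\le\log n$. Put $\xi=(\ln2)/(4r)$ and $\rho=\mathbb E\tanh(\xi|\sigma|)$, where $\sigma$ is a sum of $b$ uniform signs. Assume $\rho^m/(8e)\ge\beta$ for all large $n$.*

*Suppose $mb$-juntas are agnostically learnable to excess error $\beta/8$, with $\delta=1/2$, in time $O(n^c)$ using $r$-local queries. Then $m$-sparse parity with noise can be solved in time $O(L^{c'})$, where $c'$ depends only on $c$.*

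*Proof.* Set $n=L^2$ and divide the first $Lb$ variables into $L$ blocks of size $b$. Let $\sigma_j(x)$ be the sum of block $j$. For $z\in\{-1,1\}^L$, define
$$P(z\mid x)=\prod_{j=1}^L\frac{1+z_j\tanh(\xi\sigma_j(x))}2 .$$
The derivative of $\ln(1\pm\tanh u)$ is at most $2$ in absolute value, so flipping one bit changes $\ln P(z\mid x)$ by at most $4\xi$. Flipping $r$ bits therefore changes $P(z\mid x)$ by a factor of at most $2$.

**The target.** Draw a Poisson process on $\{-1,1\}^L\times(0,\infty)$ whose intensity is counting measure times Lebesgue measure. Call its points *seeds*. Each seed $(z,t)$ receives the label $\chi_S(z)$, negated independently with probability $1/4$. Its *score at $x$* is $t/P(z\mid x)$. For fixed $x$, the scores form a unit-rate Poisson process, and the corresponding vectors $z$ are independent draws from $P(\cdot\mid x)$.

A seed *owns* $x$ if its score at $x$ is at most $1/4$ and all other scores at $x$ exceed $1$. If $x$ has an owner, let $g(x)$ be the owner's label. Otherwise let $g(x)$ be an independent uniform sign. This defines a random Boolean function $g$.

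Each $x$ is owned with probability $1/(4e)$. Hence
$$\mathbb E_g[g(x)]=\frac1{8e}\prod_{j\in S}\tanh(\xi\sigma_j(x)).$$
The $mb$-junta $f(x)=\prod_{j\in S}\mathrm{sign}(\sigma_j(x))$ thus has $\mathbb E_g\langle f,g\rangle=\rho^m/(8e)\ge\beta$. Since $\langle f,g\rangle\le1$,
$$\Pr_g[\langle f,g\rangle\ge\beta/2]\ge\beta/2. \tag{2}$$

**Simulating one ball.** Consider the ball of radius $r$ around $x$. Ownership within it depends only on the seeds in
$$R(x)=\{(z,t):t\le2P(z\mid x)\}.$$
If a seed owns any point of the ball, then its score at $x$ is at most $1/2$ and all other scores at $x$ exceed $1/2$. So only the seed of least score at $x$ can contribute its label.

To simulate the ball, draw a uniform $x$ and a $\mathrm{Poisson}(2)$ number of seeds. Give them independent uniform scores in $[0,2]$ and independent vectors from $P(\cdot\mid x)$. If there is a seed, let $z^*$ be the vector of least score. Take an input pair $(z^\circ,\ell)$ and put $v=z^*z^\circ$, multiplying coordinatewise. Multiply block $j$ of $x$ by $v_j$ for each $j$, and multiply every seed vector by $v$. Give the seed of least score the label $\ell$. Unowned points receive uniform signs, drawn when needed and then stored.

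For each fixed $v$, this transformation preserves all scores and the joint law of $x$ and the seeds. Also, $v$ is independent of the original configuration, because $z^\circ$ is uniform. After the transformation, the seed of least score has vector $z^\circ$. In the planted case, the labeled ball therefore has exactly the law it has under $g$.

**Simulating many balls.** We simulate the $Q=\mathrm{poly}(n)$ examples $x_1,\dots,x_Q$ independently in this way. Their balls are disjoint except with probability $Q^22^{-\Omega(n)}$.

To compare with a single Poisson process, let that process agree with the $i$th simulated one on $R(x_i)\setminus\bigcup_{j<i}R(x_j)$. For disjoint balls, the two experiments then agree unless a seed falls in an overlap. This has probability at most $2\sum_{j<i}|R(x_i)\cap R(x_j)|$, where $|\cdot|$ denotes the intensity measure.

For independent uniform $x,x'$,
$$\mathbb E|R(x)\cap R(x')|\le2\,\mathbb E\sum_z\sqrt{P(z\mid x)P(z\mid x')}=2\Big(\mathbb E\sqrt{1+\tanh(\xi\sigma)}\Big)^{2L}\le2e^{-\rho^2L/4}.$$
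The last step uses the symmetry of $\sigma$ and the inequality $(\sqrt{1+u}+\sqrt{1-u})/2\le1-u^2/8$. Since $\rho$ is bounded below by a constant, the planted simulation is within total variation distance $o(1)$ of true access to $g$. Sampling with polynomially many bits of precision adds another $o(1)$.

**The distinguisher.** Run the learner on the simulation, rejecting if it exceeds its time or radius bound. Test its hypothesis $h$ on $n$ further simulated examples. Accept if the empirical correlation is at least $\beta/8$.

With true access to $g$, inequality (2) and the learning guarantee give $\langle h,g\rangle\ge\beta/4$ with probability at least $\beta/4$. In the planted case we therefore accept with probability at least $\beta/4-o(1)$. In the null case, the test labels are uniform and independent of $h$ and of the test points, so we accept with probability $o(1)$. Repeat $O(1/\beta)$ times and accept if any run does. The running time is polynomial in $L$, with an exponent depending only on $c$. ∎

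*Proof of Theorem 5.2.* We may assume $r\ge1$. Fix any $m$.

For part 1, take $b=\lfloor(\log n)/m\rfloor$. Since $r=o(\sqrt{\log n})$, we have $\xi\sqrt b\to\infty$, and so $\rho\to1$ by the central limit theorem. As $1/(8e)>1/25$, Lemma C.1 applies with $\beta=1/25$, that is, with excess error $1/200$.

For part 2, take $b=1$ and $k=m$. Then $\rho=\tanh\xi\ge1/(6r)$. Since $r(m,\epsilon)=\epsilon^{-o(1)}$, some constant $\epsilon>0$ satisfies $8\epsilon\le(6r)^{-m}/(8e)$. Lemma C.1 applies with $\beta=8\epsilon$.

In both cases we solve $m$-sparse parity with noise in time $O(L^{c'})$ with $c'$ independent of $m$. This contradicts Assumption 5.1. ∎
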